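# Minimax Regret with Unbounded Weights and Fractal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider logistic regression under logarithmic loss in a fixed dimension $d\ge3$, with $T$ features known in advance and weights of norm at most $T^\gamma$. For features drawn uniformly from the unit ball and $0<\gamma<1$, the average minimax regret is known to grow as $(\frac d2+\frac{d-2}2\gamma)\log T$. We study how far the assumption on the features can be weakened. Let the features be i.i.d. in the unit ball, with no mass on hyperplanes through the origin and with $\mathbb E\|X\|^{-1}<\infty$. We prove that the same growth holds whenever the law of $X/\|X\|$ has Hausdorff dimension $s\ge1$, however singular that law is. The threshold is sharp. For $0<s<1$ the leading coefficient is at least $\frac d2+\frac{d-2}2\min(s\gamma,1)$, with equality if the support of that law also has upper box dimension $s$. We then construct features for which the coefficient is strictly concave in $\gamma$ on an interval, so that even the linear shape of the transition fails. The same asymptotics hold for the regularized regret. The proofs combine a covering bound for arbitrary designs, a quantile parametrization of the weights, and radial projection theorems from geometric measure theory.

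## I. Introduction

Drmota, Jacquet, Wu and Szpankowski [1] found the rate at which large weights increase the minimax regret of logistic regression. Their features are uniform on a ball, and the rate is obtained from an eigenvalue computation that uses this symmetry. We ask which property of the features is responsible for it.

We first fix the setting. A learner is given features $x^T=(x_1,\dots,x_T)$ in the unit ball of $\mathbb R^d$ and predicts labels $y_t\in\{-1,1\}$ one at a time under logarithmic loss. The expert with weight $w\in\mathbb R^d$ gives the labels the probability
$$P_w(y^T)=\prod_{t=1}^Tp(y_t\langle x_t,w\rangle),\qquad p(u)=\frac1{1+e^{-u}}.$$
The *fixed design* minimax regret against the ball $B_R=\{\|w\|\le R\}$ is $\log S_R$ [2]. The *regularized* regret of [1] is $\log S_\varepsilon$. Here
$$S_R=\sum_{y^T}\sup_{w\in B_R}P_w(y^T),\qquad S_\varepsilon=\sum_{y^T}\sup_{w\in\mathbb R^d}P_w(y^T)e^{-\varepsilon\|w\|^2}$$
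are the Shtarkov sum and its regularized version.

For i.i.d. features with law $\mu$, put $\bar r_T^R=\mathbb E\log S_R$ and $\bar r_T^\varepsilon=\mathbb E\log S_\varepsilon$. We write $\bar r_T(\gamma)$ for either $\bar r_T^R$ with $R=T^\gamma$ or $\bar r_T^\varepsilon$ with $\varepsilon=T^{-2\gamma}$. Every statement about $\bar r_T(\gamma)$ applies to both.

For $\mu$ uniform on the ball, $d\ge3$ and $\gamma\le1/4$, the results of [1] give
$$\bar r_T(\gamma)=\Big(\frac d2+\frac{d-2}2\,\gamma\Big)\log T+O(\log\log T).\tag{1}$$
Our subject is the slope $(d-2)/2$ in (1) and the linear dependence on $\gamma$.

### A. Related Work

The closest later work is by Drmota, Jacquet and Szpankowski [3]. They extend (1) to all $\gamma<1$ and to other link functions, still for uniform features. For $R\ge T$ and large fixed $d$, the regret was located at $(d\pm1)\log T$ in [4].

For arbitrary designs, Qian, Rakhlin and Zhivotovskiy [5] obtained regret $O(d\log T)$ with no constraint on the weights. Chardon, Pathak and Zhivotovskiy [6, Theorem 4.1] proved that $S_\infty\le\sum_{j\le d}\binom Tj$. Dowty [7] studied how the Fisher volume depends on the design. These three works do not determine the growth in $R$.

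Our geometric input is the radial projection theorem of Orponen, Shmerkin and Wang [8], its extension to higher dimensions by Ren [9], and a theorem of Orponen [10]. The idea of iterating radial projections to control spanned hyperplanes is due to Bright, Ortiz and Zakharov [11]. We know of no earlier use of these results in regret analysis.

### B. Summary of Contributions

Theorem 1 bounds the Shtarkov sum of any design of nonzero features in terms of their norms and the clustering of their directions.

Theorem 2 is the main result. It concerns laws that give no mass to hyperplanes through the origin and satisfy $\mathbb E\|X\|^{-1}<\infty$. For such laws and $\gamma\le1$, the leading term of (1) holds as soon as the directions have dimension one, whatever $d\ge3$ is. Above dimension one, the error term of (1) holds too. For each dimension $s\in(0,1)$, the theorem finds the least possible leading term.

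Theorem 3 computes the regret of polynomial logistic regression in a variable with biased binary digits. Its phase diagram has a curved part.

Section VI shows that neither assumption on the law can be dropped. It also shows that our lower bound implies a box-counting form of the theorem in [8], which explains the use of that theorem. Unlike [1] and [3], we do not compute constant terms.

## II. Main Results

The dimension $d$ is fixed. In Theorem 1 and its proof, constants $C$ depend only on $d$. Elsewhere constants may also depend on $\mu$, $\gamma$ and other fixed parameters, but never on $T$.

Lemma 1 of [1] states that $e^{-\varepsilon R_1^2}S_{R_1}\le S_\varepsilon\le S_{R_2}+e^{-\varepsilon R_2^2}S_\infty$ for all $R_1,R_2\ge0$. By [6], $S_\infty\le(T+1)^d$. Hence for $\varepsilon=R^{-2}$,
$$e^{-1}S_R\le S_\varepsilon\le2S_{R^+},\qquad R^+=R\sqrt{d\log(T+1)}.$$
It therefore suffices to prove lower bounds at radius $R=T^\gamma$ and upper bounds at radius $R^+$.

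For unit vectors $\xi_1,\dots,\xi_T$, define
$$K_R(\xi^T)=\min\sum_Q\sqrt{|Q|}.$$
The minimum is over partitions of $\{1,\dots,T\}$ into groups $Q$ for which $\{\xi_t:t\in Q\}$ has diameter at most $1/R$. Note that $\sqrt T\le K_R\le T$. We write $\hat x=x/\|x\|$.

**Theorem 1.** *Let $d\ge2$, $1\le R<\infty$ and $L=2+\log(RT)$. For all nonzero $x_1,\dots,x_T$ in the unit ball,*
$$S_R\le CL^{2d+1}\Big(\sum_{t=1}^T\frac1{\|x_t\|}\Big)\min\big\{K_R(\hat x^T),\sqrt{RT}\big\}^{d-2}.$$

Now let $X$ have a law $\mu$ on the unit ball. We use two assumptions.

* **(A1)** $\mu(H)=0$ for every hyperplane $H$ through the origin.
* **(A2)** $\mathbb E\|X\|^{-1}<\infty$.

Let $\nu$ be the law of $\hat X$. Its Hausdorff dimension is
$$s=\inf\{\dim_HE:\ E\text{ Borel},\ \nu(E)=1\}.$$

Partition the support of $\nu$ into finitely many Borel cells $Q$ of diameter at most $1/R$. If $n_Q$ of the sample directions fall in $Q$, then $\mathbb E\sqrt{n_Q}\le\mathbb En_Q^q\le(T\nu(Q))^q$ for $q\in[1/2,1]$. Under (A2), Theorem 1 and Jensen's inequality therefore give
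$$\bar r_T^R\le\log T+(d-2)\log\min\Big\{\sqrt{RT},\ T^q\sum_Q\nu(Q)^q\Big\}+O(\log\log T)\tag{2}$$
for every such $q$ and for $1\le R\le T^{O(1)}$. Our main result supplies matching lower bounds.

**Theorem 2.** *Let $d\ge3$, let $\mu$ satisfy (A1) and (A2), and fix $\gamma>0$.*

(i) *If $s>1$, then*
$$\bar r_T(\gamma)=\Big(\frac d2+\frac{d-2}2\min(\gamma,1)\Big)\log T+O(\log\log T).$$
*If $s=1$, the same formula holds with error $o(\log T)$.*

(ii) *If $0<s<1$, then*
$$\bar r_T(\gamma)\ge\Big(\frac d2+\frac{d-2}2\min(s\gamma,1)\Big)\log T-o(\log T).$$
*Equality holds, up to $o(\log T)$, if the support of $\nu$ has upper box dimension $s$.*

The uniform law on the ball falls under (i). In particular, its regret at $\varepsilon=T^{-2}$ has leading term $(d-1)\log T$, rather than the $d\log T$ conjectured in [1].

Other examples come from the polynomial features
$$x(z)=d^{-1/2}(1,z,\dots,z^{d-1}),\qquad z\in[0,1].$$
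If $Z$ has no atoms, then $X=x(Z)$ satisfies (A1) and (A2). A uniform $Z$ gives $s=1$, so a single curve has the same leading regret as the whole ball. The natural measure on a two-piece Cantor set with ratio $2^{-1/s}$ gives equality in (ii). In that case the leading coefficient keeps increasing until $R=T^{1/s}$, an arbitrarily large power of $T$.

For the last result, fix $\theta\in(0,1/2)$ and put
$$\beta(q)=\log_2\big(\theta^q+(1-\theta)^q\big),\qquad h(q)=-\beta'(q).$$
The function $h$ is positive and strictly decreasing.

**Theorem 3.** *Let $d\ge3$ and $X=x(Z)$, where the binary digits of $Z$ are independent and equal $1$ with probability $\theta$. For every fixed $\gamma>0$,*
$$\bar r_T(\gamma)=\big(1+(d-2)\kappa(\gamma)\big)\log T+O(\log\log T),\qquad\kappa(\gamma)=\min_{1/2\le q\le1}\{q+\gamma\beta(q)\}.$$
*The function $\kappa$ is affine for $\gamma\le1/h(1/2)$, equals $1$ for $\gamma\ge1/h(1)$, and is strictly concave in between.*

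For $\theta=0.1$ the curved part runs from $\gamma\approx1.06$ to $\gamma\approx2.13$. A similar Legendre transform governs the profile of random tries [12].

In this example $s=h(1)$, while $\beta(1/2)>h(1)/2$ by strict convexity of $\beta$. So equality in Theorem 2(ii) can fail without the condition on the support.

## III. Proof of Theorem 1

We first reduce the Shtarkov sum to a covering number. We then show that two of the $d$ dimensions together cost only $\sum_t\|x_t\|^{-1}$, up to logarithms. The remaining $d-2$ dimensions are where the geometry of the features matters.

Let $\phi(u)=\max\{-L,\min\{u,L\}\}$, and define the pseudometric
$$\Delta(w,w')=\Big(\sum_{t=1}^T\big(\phi(\langle x_t,w\rangle)-\phi(\langle x_t,w'\rangle)\big)^2\Big)^{1/2}.$$
A *flat* will mean an affine subspace of codimension two. The next three lemmas are proved in Appendix A.

**Lemma 1.** *If $\mathcal W$ lies in a $\Delta$-ball of radius $1$, then $\sum_{y^T}\sup_{w\in\mathcal W}P_w(y^T)\le C$.*

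**Lemma 2.** *There is a family of at most $CL^5\sum_t\|x_t\|^{-1}$ flats $F$ such that every $w\in B_R$ is within $\Delta$-distance $1/2$ of some $F\cap B_R$. On each of these flats, some $\langle x_j,w\rangle$ is constant and has modulus at most $3L$.*

**Lemma 3.** *Let $F$ be a flat. Suppose that for all $w\in F$ and all $t$,*
$$\langle x_t,w\rangle=c_t+b_t\langle\xi_t,w\rangle,\qquad|c_t|\le3L,\quad0\le b_t\le1,\quad\|\xi_t\|=1.$$
*Then $F\cap B_R$ is covered by at most $\big(CL^2\min\{K_R(\xi^T),\sqrt{RT}\}\big)^{d-2}$ $\Delta$-balls of radius $1/2$.*

Apply Lemma 3 to each flat of Lemma 2, with $c_t=0$, $b_t=\|x_t\|$ and $\xi_t=\hat x_t$. The balls of radius $1$ with the same centers cover $B_R$. The Shtarkov sum is subadditive in the set of weights, so Lemma 1 gives Theorem 1. ∎

## IV. Proof of Theorem 2

The upper bounds follow from (2). For (i), use the term $\sqrt{RT}$ and $q=1$. For (ii), use $q=1$ and $q=1/2$. There is a partition with at most $R^{s+o(1)}$ cells, so $\sum_Q\nu(Q)^{1/2}\le R^{s/2+o(1)}$.

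For the lower bounds we attach $d$ statistics to each expert. Of these, $d-1$ record the mass labelled $+1$ in each of $d-1$ small regions. The last records the mass near the decision boundary. When that mass is about $\omega$, a change of size $\eta$ in Hellinger distance moves each statistic by at most about $\eta\sqrt\omega$. We show that the statistics nevertheless fill a volume of order $\omega$. This forces about $\eta^{-d}\omega^{-(d-2)/2}$ distinguishable experts. Projection theory then tells us how small $\omega$ can be.

### A. Quantile coordinates

Fix a basis $e_1,\dots,e_d$ of $\mathbb R^d$, not necessarily orthonormal. Write features in this basis and weights in the dual basis. This preserves $\langle x,w\rangle$ and changes norms by constant factors. For $1\le i\le d-1$, put
$$U_i=\{x:\|x-e_i\|_1\le1/4\}.$$
Choose Borel sets $A_i\subset U_i$ of positive measure, and let $\mu_i=\mu(\cdot\mid A_i)$.

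Let $\tilde X_i\sim\mu_i$, let $\zeta_i$ have the logistic density $p'$, and take all these variables independent. For $\rho\ge0$, define a random weight $W_\rho$ by the linear equations
$$\langle\tilde X_i,W_\rho\rangle=\zeta_i\quad(1\le i\le d-1),\qquad\langle e_d,W_\rho\rangle=\rho.$$
The system is diagonally dominant, so it has a unique solution.

The next lemma is a smoothed version of the generalized ham sandwich theorems of [13], [14]. It is proved in Appendix B.

**Lemma 4.** *For every $a\in(0,1)^{d-1}$ and $\rho\ge0$ there is a unique weight $w=w(a,\rho)$ with*
$$\int p(\langle x,w\rangle)\,d\mu_i(x)=a_i\quad(1\le i\le d-1),\qquad\langle e_d,w\rangle=\rho.$$
*It is continuous in $(a,\rho)$ and satisfies $\|w\|_\infty\le\rho+\frac43\max_i|p^{-1}(a_i)|$. If $a$ is uniform on $(0,1)^{d-1}$, then $w(a,\rho)$ has the law of $W_\rho$.*

Choose one more Borel set $A_0\subset\mathbb R^d$, and put
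$$m_i(w)=\int_{A_i}p'(\langle x,w\rangle)\,d\mu(x)\qquad(0\le i\le d-1).$$
Also let $n=T/((4d+2)\log T)$ and $\mathcal K=[\frac1{8d},1-\frac1{8d}]^{d-1}$.

**Proposition 1.** *Let $T\ge2$, $0\le\rho_0<\rho_1$ and $\omega_0,\dots,\omega_{d-1}\ge1/n$. Suppose that:*

(a) *each of the events $m_0(W_{\rho_0})\ge2\omega_0$ and $m_0(W_{\rho_1})\le\omega_0$ has probability at least $3/4$;*

(b) *if $w=w(a,\rho)$ with $a\in\mathcal K$, $\rho\in[\rho_0,\rho_1]$ and $m_0(w)\le2\omega_0$, then $m_i(w)\le2\omega_i$ for all $i$.*

*Then for $R\ge C_0(1+\rho_1)$,*
$$\bar r_T^R\ge\log\Big(n^{d/2}\sqrt{\omega_0}\prod_{i=1}^{d-1}\frac{\mu(A_i)}{\sqrt{\omega_i}}\Big)-C,$$
*where $C_0$ and $C$ depend only on $d$ and the basis.*

*Proof.* Let $\mathcal W$ be the set of weights described in (b). By Lemma 4 it is compact and lies in $B_R$. Write $p_w(x)=p(\langle x,w\rangle)$ and
$$\Phi(w)=\Big(m_0(w),\int_{A_1}p_w\,d\mu,\dots,\int_{A_{d-1}}p_w\,d\mu\Big).$$

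*The volume of the image.* The cube $\mathcal K$ has volume at least $3/4$. By (a) and Lemma 4, the points $a\in\mathcal K$ with
$$m_0(w(a,\rho_0))\ge2\omega_0\quad\text{and}\quad m_0(w(a,\rho_1))\le\omega_0$$
form a set of volume at least $1/4$. For each such $a$, the continuous function $\rho\mapsto m_0(w(a,\rho))$ takes every value in $[\omega_0,2\omega_0]$ on $[\rho_0,\rho_1]$. Meanwhile the other coordinates of $\Phi$ stay equal to $\mu(A_i)a_i$. Thus
$$\operatorname{vol}\Phi(\mathcal W)\ge\tfrac14\,\omega_0\prod_{i=1}^{d-1}\mu(A_i).\tag{3}$$

*The image of a small ball.* For $u,v\in[0,1]$, let
$$\delta(u,v)^2=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2,$$
and let $D(w,w')^2=\int\delta(p_w,p_{w'})^2d\mu$. If $u\le1/2$, then $|u-v|\le\delta(2\sqrt u+\delta)$. By symmetry, for all $u$ and $v$,
$$|u-v|\le\delta\sqrt{8u(1-u)}+\delta^2.$$
Recall that $p'=p(1-p)$. If $w\in\mathcal W$ and $D(w,w')\le n^{-1/2}$, the Cauchy–Schwarz inequality gives
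$$\int_{A_i}|p_w-p_{w'}|\,d\mu\le\sqrt{8m_i(w)/n}+1/n\le5\sqrt{\omega_i/n}\qquad(0\le i\le d-1).$$
The map $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$, so the case $i=0$ also bounds $|m_0(w)-m_0(w')|$. Hence $\Phi$ maps the $D$-ball of radius $n^{-1/2}$ about $w$ into a box with sides $10\sqrt{\omega_i/n}$.

By (3), a maximal $n^{-1/2}$-separated subset $\{w_1,\dots,w_N\}$ of $\mathcal W$ therefore satisfies
$$N\ge\tfrac14\,10^{-d}\,n^{d/2}\sqrt{\omega_0}\prod_{i=1}^{d-1}\frac{\mu(A_i)}{\sqrt{\omega_i}}.\tag{4}$$
Condition (a) forces $\omega_0\le1$, so the right side is at most $T^d$. After discarding points we may assume both (4) and $N\le T^d$.

*From packing to regret.* This step is a standard Hellinger argument; compare [15]. For $j\ne k$,
$$\mathbb E\sum_{y^T}\sqrt{P_{w_j}P_{w_k}}=\big(1-\tfrac12D(w_j,w_k)^2\big)^T\le e^{-T/(2n)}=T^{-2d-1}.$$
Nonnegative numbers $b_j$ satisfy $\max_jb_j\ge\sum_jb_j-\sum_{j<k}\sqrt{b_jb_k}$. Hence
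$$S_R\ge N-\sum_{j<k}\sum_{y^T}\sqrt{P_{w_j}P_{w_k}}.$$
The subtracted term has mean at most $1/(2T)$. So $S_R\ge N/2$ with probability at least $1-1/T$. Since $S_R\ge1$ always, $\bar r_T^R\ge\log N-C$. ∎

### B. Thin slabs

Call a probability measure on a real projective space *$\sigma$-diffuse* if it vanishes on hyperplanes and on Borel sets of Hausdorff dimension less than $\sigma$. Let $H$ be the span of $\tilde X_1,\dots,\tilde X_{d-1}$, and let $H^r$ be its $r$-neighborhood.

**Lemma 5.** *Let $d\ge3$, and suppose that the images of $\mu_1,\dots,\mu_{d-1}$ in projective space are $\sigma$-diffuse. Almost surely, for every $i$ and as $r\to0$,*
$$\mu_i(H^r)\le r^{\sigma-o(1)}\quad\text{if }0<\sigma<1,\qquad\mu_i(H^r)=O(r)\quad\text{if }1<\sigma<2.$$

The first case is a qualitative form of [11, Theorem 4.4]. Appendix C derives both cases from radial projection theorems.

We now finish the proof of Theorem 2. Fix $0<\sigma<s$, taking $1<\sigma<2$ if $s>1$. Borel sets of dimension at most $\sigma$ are closed under countable unions. So one of them, $E$, has maximal $\nu$-measure, and $\nu(E)<1$. The cone $A=\{x\ne0:\hat x\notin E\}$ then has positive measure. By maximality and (A1), the projective image of $\mu(\cdot\mid A)$ is $\sigma$-diffuse.

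By (A1) again, the support of $\mu(\cdot\mid A)$ contains a basis $e_1,\dots,e_d$. We use this basis and take
$$A_i=A\cap U_i,\qquad A_0=\bigcup_{i=1}^{d-1}A_i,\qquad\rho_0=0,\qquad\rho_1=T^\gamma/C_0-1.$$
All the $\omega_i$ are set equal to one number $\omega$, chosen as follows:

* if $s\le1$, let $\omega=T^{-b}$ for a fixed $0<b<\min(\sigma\gamma,1)$;
* if $s>1$, let $\omega=T^{-\min(\gamma,1)}\log^2T$.

For large $T$ we have $\omega\ge1/n$. Condition (b) holds because $m_i\le m_0$. The variable $m_0(W_0)$ is positive and does not depend on $T$, while $\omega\to0$. This gives the first half of (a).

For the second half, write $W_\rho=W_0+\rho\Gamma$. The vector $\Gamma$ is orthogonal to $H$ and has last coordinate $1$. Thus $|\langle x,\Gamma\rangle|\ge\operatorname{dist}(x,H)$ in our coordinates. Put $r=2\log T/\rho_1$. Since $p'(u)\le e^{-|u|}$,
$$m_0(W_{\rho_1})\le\sum_{i=1}^{d-1}\mu_i(H^r)+e^{2\|W_0\|_\infty}T^{-2}.$$
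By Lemma 5, this is almost surely $o(\omega)$. Hence (a) holds for large $T$, and Proposition 1 gives
$$\bar r_T^R\ge\frac d2\log n+\frac{d-2}2\log\frac1\omega-O(1).$$
This is the required bound when $s>1$. When $s\le1$, let $b\uparrow\min(\sigma\gamma,1)$ and then $\sigma\uparrow s$. ∎

## V. Proof of Theorem 3

For the upper bound, partition $[0,1]$ into dyadic intervals of length $2^{-k}$, a small constant multiple of $1/R$. The corresponding cells of directions satisfy $\sum_Q\nu(Q)^q=2^{k\beta(q)}$. Now apply (2).

For the lower bound we use Proposition 1, with the sets $A_i$ defined by digit counts. No projection theorem is needed.

**A: Polynomial estimates.** Let $g_w(z)=\langle x(z),w\rangle$. Take $e_i=x(i/d)$ for $i<d$ and $e_d=d^{-1/2}(0,\dots,0,1)$. Then $\rho=\langle e_d,w\rangle$ is the coefficient of $z^{d-1}$ in $g_w$. Fix disjoint closed dyadic intervals $I_i\ni i/d$, of a common length $2^{-k_0}$, with $x(I_i)\subset U_i$.

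Suppose that $\rho\ge0$ and that there are points $z_i\in I_i$ with
$$|g_w(z_i)|\le\log(8d)\qquad(1\le i\le d-1).\tag{5}$$
By Lagrange interpolation, $g_w(z)-\rho\prod_i(z-z_i)$ is bounded on $[0,1]$ by a constant. Consequently, for some $c>0$,
$$c\rho|z-z_i|-C\le|g_w(z)|\le\rho|z-z_i|+C\qquad(z\in I_i).\tag{6}$$

Condition (5) holds in two situations. It holds for $w=w(a,\rho)$ with $a\in\mathcal K$, since $p(g_w)$ must take the value $a_i$ somewhere on $I_i$. It also holds for $w=W_\rho$, with $x(z_i)=\tilde X_i$, on the event
$$\mathcal E=\{\max_i|\zeta_i|\le\log(8d)\}.$$
This event has probability at least $3/4$.

**B: The hypotheses of Proposition 1.** Fix integers $0\le j_i\le k$. Let $A_i$ be the image of those $z\in I_i$ that have exactly $j_i$ ones among digits $k_0+1,\dots,k_0+k$. These points form $N_i=\binom k{j_i}$ dyadic cells of length $\ell=2^{-k_0-k}$. Each cell has mass
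$$\tau_i=\mathbb P(Z\in I_i)\,\theta^{j_i}(1-\theta)^{k-j_i}.$$

Take $A_0=A_1$ and $\rho_0=1/\ell$. On $\mathcal E$, the upper bound in (6) shows that $g_{W_{\rho_0}}$ is bounded on the cell containing $z_1$. Hence $m_0(W_{\rho_0})\ge c_1\tau_1$ on $\mathcal E$, for a constant $c_1>0$.

The law of $Z$ within any cell is a scaled copy of its whole law. So whenever (5) holds and $\rho=\Lambda/\ell$, the lower bound in (6) gives
$$m_i(w)\le C_1\tau_iG(\Lambda),\qquad G(\Lambda)=\sup_{y\in\mathbb R}\sum_{j\in\mathbb Z}\mathbb E\,e^{-c\Lambda|j+Z-y|}.$$
The function $G$ is finite and nonincreasing. It tends to zero as $\Lambda\to\infty$, because the distribution function of $Z$ is uniformly continuous.

Choose a constant $\Lambda>1$ with $C_1G(\Lambda)\le c_1/2$. Then (a) and (b) hold with
$$\rho_1=\Lambda/\ell,\qquad\omega_0=c_1\tau_1/2,\qquad\omega_i=C_1G(1)\tau_i\quad(i\ge1).$$
Provided that $R\ge C2^k$ and $\min_i\tau_i\ge C/n$, we obtain
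$$\bar r_T^R\ge\log(nN_1\tau_1)+\sum_{i=2}^{d-1}\log\big(N_i\sqrt{n\tau_i}\big)-C.\tag{7}$$

**C: The digit counts.** Let $q$ attain the minimum defining $\kappa(\gamma)$, and put $\theta_q=\theta^q2^{-\beta(q)}$. Choose
$$j_1=\lfloor\theta k\rfloor,\qquad j_i=\lfloor\theta_qk\rfloor\quad(i\ge2).$$
The binary entropy of $\theta_q$ is $\beta(q)+qh(q)$. By Stirling's formula, for $i\ge2$,
$$\log_2\tau_i=-kh(q)+O(1),\qquad\log_2N_i=k\big(\beta(q)+qh(q)\big)+O(\log k).$$
For $i=1$ the same formulas hold with $q$ replaced by $1$. In particular, $\log(N_1\tau_1)=O(\log k)$.

Let $\gamma'=\min\{\gamma,1/h(q)\}$ and $k=\lfloor\gamma'\log_2T-C_2\log\log T\rfloor$. Since $h(1)\le h(q)$, both provisos of (7) hold when $C_2$ and $T$ are large. The first term in (7) is $\log T+O(\log\log T)$. Each of the other $d-2$ terms is
$$\Big[\tfrac12+\gamma'\beta(q)+\big(q-\tfrac12\big)\gamma'h(q)\Big]\log T+O(\log\log T).$$

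The derivative of $q+\gamma\beta(q)$ is $1-\gamma h(q)$, so there are three cases.

* If $\gamma h(1/2)\le1$, then $q=1/2$ and $\gamma'=\gamma$.
* If $\gamma h(1)\ge1$, then $q=1$, $\beta(q)=0$ and $\gamma'h(q)=1$.
* Otherwise $\gamma h(q)=1$ and $\gamma'=\gamma$.

In each case the bracket equals $\kappa(\gamma)$. In the third case $q$ increases strictly with $\gamma$, so $\kappa'(\gamma)=\beta(q)$ decreases strictly. ∎

## VI. Other Feature Distributions

We now examine the limits of Theorem 2.

**Mass on hyperplanes.** Let $d\ge4$ be even, and let $X$ be uniform on the unit circles of $d/2$ mutually orthogonal planes. Then $s=1$ and (A2) holds. The sum $S_R$ is at most the product of the $d/2$ planar Shtarkov sums. Each of these is at most $CL^5T$ by Theorem 1. Hence $\bar r_T(\gamma)\le\frac d2\log T+O(\log\log T)$ for every $\gamma$, and (A1) cannot be dropped.

**Mass near the origin.** Let $d\ge3$ and $0<\lambda<1$. Let $X$ be rotation invariant with $\mathbb P(\|X\|\le r)=r^\lambda$ for $r\le1$. In Proposition 1 take the standard basis, $A_i=U_i$ and $A_0=\mathbb R^d$.

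The density of $\mu$ is bounded on $U_i$, so $m_i(w)\le C/\|w\|$ for $i\ge1$. For $\|w\|\ge1$,
$$m_0(w)\asymp\mathbb E\min\{1,(\|X\|\,\|w\|)^{-1}\}\asymp\|w\|^{-\lambda}.$$
Also $\rho\le\|W_\rho\|\le C\rho$ with probability tending to one as $\rho\to\infty$.

For $0<\gamma<1$, the proposition therefore applies with $\rho_1\asymp T^\gamma$, with $\rho_1/\rho_0$ a large constant, and with $\omega_0\asymp T^{-\lambda\gamma}$ and $\omega_i\asymp T^{-\gamma}$ for $i\ge1$. It gives
$$\bar r_T(\gamma)\ge\Big(\frac d2+\frac{d-1-\lambda}2\,\gamma\Big)\log T-O(\log\log T).$$
Here $\mathbb E\|X\|^{-b}<\infty$ for all $b<\lambda$. So (A2) cannot be replaced by a negative moment of any order less than one. The example also shows that rotation invariance with light tails, the extension proposed in [1, footnote 3], does not by itself preserve the slope in (1).

**The error term at dimension one.** Let $X=x(Z)$. Take the digits of $Z$ to be zero on a set $J$ of positions of density zero, and independent and fair elsewhere. Then $s=1$. For $\gamma\le1$, (2) with $q=1/2$ shows that the regret falls below the main term of Theorem 2(i) by at least
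$$c\,\big|J\cap[1,\gamma\log_2T]\big|-O(\log\log T),$$
where $c>0$. A suitable $J$ makes this exceed any prescribed $o(\log T)$ function. Thus the error term for $s=1$ cannot be improved.

**From regret back to projections.** Let $d=3$, and let $\mu$ satisfy (A1), with support $E$ on the unit sphere and $0<s\le1$. For $x\in E$, project $E\setminus\{\pm x\}$ orthogonally to $x^\perp$ and normalize. The result is the radial projection of $E$ from $x$. Let $\Pi(r)$ be the maximum, over $x\in E$, of the number of sets of diameter $r$ needed to cover it.

On a flat from Lemma 2 we have $\langle x_j,w\rangle=u$ for some $j$ and some $|u|\le3L$. Apply Lemma 3 with $c_t=\langle x_t,x_j\rangle u$ and with $b_t\xi_t$ the component of $x_t$ orthogonal to $x_j$. This gives
$$S_R\le CL^7\,T^{3/2}\,\Pi(1/R)^{1/2}.$$
Theorem 2 with $\gamma=1$ now implies $\Pi(r)\ge r^{-s+o(1)}$. This is a box-counting form of the theorem of [8] for the projections of a set from its own points. Any proof of our lower bound therefore proves this estimate as well.

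## VII. Conclusion

Under (A1) and (A2), the slope $(d-2)/2$ found in [1] requires neither symmetry nor a density. One dimension of feature directions suffices, and no smaller dimension guarantees it. Below that threshold the transition can be arbitrarily long, and it can be curved.

We have not found a formula for every law whose Hausdorff and box dimensions differ. Theorem 3 shows that such a formula must involve more than the Hausdorff dimension. Constant terms and other link functions also remain to be studied for singular features.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $w_0$ be the center of the ball, and let $J=\{t:|\langle x_t,w_0\rangle|<L-1\}$. For $t\notin J$ and $w\in\mathcal W$, the number $\langle x_t,w\rangle$ has a fixed sign and modulus at least $L-2=\log T$. The opposite label then has probability at most $1/T$. These rounds together contribute a factor of at most $(1+1/T)^T\le e$.

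On $J$ there is no clipping. So the vectors $u=(\langle x_t,w\rangle)_{t\in J}$ lie in a Euclidean unit ball of a subspace $V$ of dimension at most $d$. Write $P_u$ for the corresponding law of the labels in $J$. Since $(\log p)''\ge-1/4$, every $v\in V$ with $\|v\|\le1$ satisfies
$$P_u\le e^{1/8}\sqrt{P_{u+v}P_{u-v}}\le\tfrac12e^{1/8}(P_{u+v}+P_{u-v}).$$
Average over $v$. This gives $P_u\le e^{1/8}2^d\bar P$, where $\bar P$ is the uniform mixture over the concentric ball of radius $2$ in $V$. Summing over labels completes the proof. ∎

*Proof of Lemma 2.* Let $\operatorname{Act}(w)=\{t:|\langle x_t,w\rangle|\le3L\}$. If this set is empty, shrink $w$ toward the origin until it first becomes nonempty. No clipped value changes. We may thus assume that it is nonempty.

The sets $\operatorname{Act}(w)$ are determined by an arrangement of $2T$ hyperplanes, so there are at most $(CT)^d$ of them. For each power of two $k\le T$, select indices independently with probability $\min\{1,C_1L/k\}$. A given set of size at least $k$ is missed with probability at most $e^{-C_1L}$. For large $C_1$, a union bound and Markov's inequality yield a set $J_k$ that meets every $\operatorname{Act}(w)$ of size at least $k$ and satisfies
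$$\sum_{j\in J_k}\frac1{\|x_j\|}\le\frac{2C_1L}k\sum_t\frac1{\|x_t\|}.\tag{8}$$

For each $j$, fix a unit vector $f_j\perp x_j$. Given $w\in B_R$, choose $k$ with $k\le|\operatorname{Act}(w)|<2k$ and an index $j\in J_k\cap\operatorname{Act}(w)$. Put $\eta=1/(20\sqrt k)$, and modify $w$ in two steps.

1. If $|\langle f_j,w\rangle|<\eta$, delete the $f_j$-component. Otherwise multiply $w$ by a factor in $[1-\eta/L,1]$, chosen so that $|\langle f_j,w\rangle|$ becomes $\eta(1-\eta/L)^{-i}$ for an integer $i\ge0$.
2. Round the $\hat x_j$-component toward zero to a multiple of $\eta$.

Neither step increases the norm, so the result $w'$ lies in $B_R$. It has the form $w'=\alpha w+v$, with $1-\eta/L\le\alpha\le1$ and $\|v\|\le2\eta$.

For $t\notin\operatorname{Act}(w)$, the scalar product keeps its sign and has modulus at least $3L-5\eta\ge L$. For $t\in\operatorname{Act}(w)$, it changes by at most $5\eta$. Therefore $\Delta(w,w')\le5\eta\sqrt{2k}<1/2$.

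Given $k$ and $j$, the number $\langle f_j,w'\rangle$ has at most $CL^2\sqrt k$ possible values. Since $|\langle x_j,w'\rangle|\le3L$, the number $\langle\hat x_j,w'\rangle$ has at most $CL\sqrt k/\|x_j\|$ possible values. Each pair of values defines a flat. By (8), each $k$ contributes at most $CL^4\sum_t\|x_t\|^{-1}$ flats, and there are at most $2L$ values of $k$. ∎

*Proof of Lemma 3.* We use Haussler's packing bound [16, Corollary 3]. Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $k$, a probability measure $P$, and $0<\eta\le1$. Then every $\eta$-separated subset of the class in $L^1(P)$ has at most $e(k+1)(2e/\eta)^k$ elements.

Let $g_1,\dots,g_m$ be continuous nondecreasing functions of linear forms in $w$. Suppose that on $F\cap B_R$ each $g_i$ takes values in an interval of length $V_i>0$, and that $V=\sum_iV_i\ge1$. Regard each $w$ as the function $i\mapsto g_i(w)$, with the $i$th value rescaled to $[0,1]$.

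This class has pseudo-dimension at most $d-2$, because $d-1$ half-spaces in $\mathbb R^{d-2}$ cannot realize all $2^{d-1}$ membership patterns. Take $P(i)=V_i/V$ and $\eta=1/V$. We obtain at most $CV^{d-2}$ points $w'\in F\cap B_R$ such that each $w\in F\cap B_R$ satisfies, for one of them,
$$\sum_i|g_i(w)-g_i(w')|\le1.\tag{9}$$
We apply this to two lists of functions.

For the first list, let $a=\sqrt{T/R}$. Use the functions $2a^{-1}\phi(\langle x_t,w\rangle)$ together with the $d$ coordinates of $2aw$. Then $V\le CL\sqrt{RT}$, and (9) gives
$$\Delta(w,w')^2\le\|w-w'\|_1\sum_t\big|\phi(\langle x_t,w\rangle)-\phi(\langle x_t,w'\rangle)\big|\le\frac1{2a}\cdot\frac a2=\frac14.$$

For the second list, take a partition attaining $K_R(\xi^T)$ and a representative $\xi_Q$ of each group. For $t\in Q$ and $w\in F\cap B_R$, write
$$\langle x_t,w\rangle=b_t\langle\xi_Q,w\rangle+c_t(w).$$
Then $|c_t(w)|\le3L+1$ and $|c_t(w)-c_t(w')|\le\|w-w'\|/R$.

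Let $\psi=\operatorname{arsinh}$. For fixed $|c|\le3L+1$, the derivative of $v\mapsto\phi(b_tv+c)$ is at most $b_t$, and it vanishes unless $b_t|v|\le5L$. It is therefore at most $\min\{1,5L/|v|\}\le8L\psi'(v)$. It follows that
$$\Delta(w,w')\le8L\sum_Q\sqrt{|Q|}\,\big|\psi(\langle\xi_Q,w\rangle)-\psi(\langle\xi_Q,w'\rangle)\big|+\frac{\sqrt T}R\|w-w'\|_1.$$

Use the functions $16L\sqrt{|Q|}\,\psi(\langle\xi_Q,w\rangle)$ together with the coordinates of $2\sqrt Tw/R$. Then (9) gives $\Delta(w,w')\le1/2$. Since $\psi(R)\le L$ and $K_R\ge\sqrt T$, we have $V\le CL^2K_R(\xi^T)$. ∎

## Appendix B: Proof of Lemma 4

Write $w=(v,\rho)$ and $x=(x',x_d)$, with $v,x'\in\mathbb R^{d-1}$. If $x_i\in U_i$ for each $i$, the matrix with rows $x_i'$ differs from the identity by at most $1/4$ in the $\ell_\infty$ operator norm. Its determinant is therefore positive.

Fix $\rho$, and define $\Psi:\mathbb R^{d-1}\to(0,1)^{d-1}$ by $\Psi_i(v)=\int p(\langle x,w\rangle)\,d\mu_i$. By multilinearity of the determinant,
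$$\det\nabla\Psi(v)=\mathbb E\Big[\det(\tilde X_1',\dots,\tilde X_{d-1}')\prod_{i=1}^{d-1}p'(\langle\tilde X_i,w\rangle)\Big]>0.\tag{10}$$
So $\Psi$ has open image.

The difference quotients of $p$ are positive, and $U_i$ is convex. Hence $\Psi_i(v)-\Psi_i(\tilde v)$ is a positive multiple of $\langle\bar x_i',v-\tilde v\rangle$ for some $\bar x_i\in U_i$. Thus $\Psi$ is injective.

Choose $i$ with $|v_i|=\|v\|_\infty$. On $U_i$ we have $|\langle x,w\rangle-v_i|\le(\|v\|_\infty+\rho)/4$. Consequently
$$|p^{-1}(\Psi_i(v))|\ge\tfrac34\|v\|_\infty-\tfrac14\rho.$$
This proves the norm bound. It also shows that the image of $\Psi$ is relatively closed in $(0,1)^{d-1}$, so $\Psi$ is onto. Continuity of $w(a,\rho)$ follows from the implicit function theorem.

Finally, condition on the $\tilde X_i$ and change variables from $\zeta$ to $v$. This shows that (10) is exactly the density of the first $d-1$ coordinates of $W_\rho$. It is also the density of $\Psi^{-1}(a)$ for uniform $a$. ∎

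## Appendix C: Proof of Lemma 5

A measure is *$\sigma$-Frostman* if it gives mass at most $Cr^\sigma$ to every ball of radius $r$. An *$r$-tube* is the $r$-neighborhood of a line. We use three known facts.

**(F1)** [17, Chapter 10]. A finite Borel measure $\lambda$ vanishes on all Borel sets of dimension less than $\sigma$ if and only if $\lambda(B(x,r))\le r^{\sigma-o(1)}$ as $r\to0$ for $\lambda$-almost every $x$. In that case, for each $\sigma'<\sigma$, it is carried by countably many compact sets on each of which it is $\sigma'$-Frostman.

**(F2)** Let $k\ge2$ and $0<\sigma''<\sigma'\le k-1$. Let $\lambda,\lambda'$ be $\sigma'$-Frostman probability measures on $\mathbb R^k$ that have disjoint compact supports and vanish on affine hyperplanes. For every $\eta>0$ there are $K<\infty$ and a Borel set $G$ with $(\lambda\times\lambda')(G)\ge1-\eta$ such that
$$\lambda'\{y\in\mathcal T:(x,y)\in G\}\le Kr^{\sigma''}$$
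for every $x$, every $r>0$ and every $r$-tube $\mathcal T$ containing $x$.

This is the thin tubes theorem. It is proved in [8, Section 2] for $k=2$ and in [9, Theorem 1.13] in general; see also the case of lines in [11, Theorem 4.4]. These sources assume that sufficiently thin slabs have small mass. By compactness, that follows from vanishing on hyperplanes.

**(F3)** [10]. Let $\lambda'$ be a compactly supported finite measure on $\mathbb R^2$ with finite $\sigma''$-energy, where $1<\sigma''<2$. Its radial projection from $x$ is absolutely continuous for all $x$ outside its support, except for a set of $x$ of Hausdorff dimension at most $2-\sigma''$.

Let $\pi_x:\mathbb P^k\setminus\{x\}\to\mathbb P^{k-1}$ be the projection from a point $x$ of real projective space. In an affine chart, $\pi_x(y)$ is the direction of the line through $x$ and $y$. Let $\lambda,\lambda'$ be $\sigma$-diffuse on $\mathbb P^k$, with $k\ge2$. We claim that for $\lambda$-almost every $x$:

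1. if $\sigma<k-1$, then $\pi_x\lambda'$ is $\sigma$-diffuse;
2. if $k=2$ and $1<\sigma<2$, then $\pi_x\lambda'$ is absolutely continuous.

Work in an affine chart, whose complement is null for both measures. Fix $0<\sigma''<\sigma'<\sigma$. The diagonal is null for $\lambda\times\lambda'$. By (F1), almost every pair $(x,y)$ therefore lies in one of countably many products $E\times E'$ of disjoint compact sets on which the two measures are nonzero and $\sigma'$-Frostman.

For the first claim, apply (F2) to the normalized restrictions to each product, with $\eta=1/2,1/3,\dots$. We obtain countably many sets $G\subset E\times E'$ that together cover almost every pair. For almost every $x$, their sections $G_x$ carry $\lambda'$.

Within a bounded set, the preimage under $\pi_x$ of an $r$-ball lies in an $O(r)$-tube containing $x$. So each $\pi_x(\lambda'|_{G_x})$ is $\sigma''$-Frostman. Hence $\pi_x\lambda'$ vanishes on sets of dimension less than $\sigma''$. Let $\sigma''\uparrow\sigma$ along a sequence. The preimage of a hyperplane lies in a hyperplane, so the first claim follows.

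For the second claim, take $\sigma''>1$. Each $\lambda'|_{E'}$ has finite $\sigma''$-energy. Its exceptional set in (F3) has dimension less than $1$ and is therefore $\lambda$-null. For almost every $x$, the sets $E'$ belonging to products with $x\in E$ carry $\lambda'$, and the claim follows.

Now fix $i$, and project successively from the $d-2$ points $\tilde X_j$ with $j\ne i$. Given the earlier centers, the next center is distributed as the current image of $\mu_j$. So the claims apply at every stage. The events involved are Borel, since (F1) expresses the dimension condition through masses of balls.

Let $V$ be the span of these $d-2$ points, and let $\lambda$ be the final image of $\mu_i$ on the projective line $\mathbb P(\mathbb R^d/V)$. Almost surely, $\lambda$ is $\sigma$-diffuse if $\sigma<1$. If $1<\sigma<2$, the first claim applies until we reach $\mathbb P^2$, and the second then shows that $\lambda$ is absolutely continuous.

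Given the other points, the image $z$ of $\tilde X_i$ has law $\lambda$. If $\sigma<1$, (F1) gives $\lambda(B(z,r))\le r^{\sigma-o(1)}$ almost surely. If $\sigma>1$, Lebesgue's differentiation theorem gives $\lambda(B(z,r))=O(r)$ almost surely. Finally, $U_i$ is compact and disjoint from $V$, so $U_i\cap H^r$ projects into $B(z,O(r))$. This proves the lemma. ∎
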